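# Hybrid samplers can be exponentially slower than the Gibbs sampler, even for log-concave targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid sampler replaces the exact conditional draws of a Gibbs sampler by other Markov updates. Roberts and Rosenthal (1998) bounded its worst-case mixing time by an exponential function of that of the Gibbs sampler. We show that the exponential cannot be removed.

Our main example is a logistic regression with five observations, three coefficients, and a uniform prior on $[0,W]^3$. For each $\epsilon<1$ the covariates can be chosen so that the Gibbs sampler mixes from every starting point in $O(\log W)$ steps, while a Metropolis-within-Gibbs sampler with all acceptance probabilities at least $\epsilon$ needs a positive power of $W$. In three or more dimensions, any two different vectors of positive scan probabilities can be separated in the same way. We also show that every density on $[0,1]^k$ which is bounded above and away from zero admits reversible updates, artificial but exact with probability at least $\epsilon$, whose mixing time has order $\epsilon^{-k}$ as $\epsilon\to0$. This matches the 1998 bound.

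## 1. Introduction.

Suppose that a Gibbs sampler converges quickly, and that its conditional draws are replaced by updates which are nearly as good. One expects to lose only a constant factor. For spectral gaps this is a theorem: see Roberts and Rosenthal (1997), Qin, Ju and Wang (2025), and, for different scans, Kwon, Jones and Qin (2026). Ascolani, Roberts and Zanella (2024) prove a corresponding comparison of conductances. For smooth, strongly log-concave targets, Ascolani, Lavenant and Zanella (2024) and Secchi and Zanella (2025) carry bounds in terms of the condition number over to Metropolis-within-Gibbs.

These results do not compare the actual times needed to converge from an arbitrary starting point. For that problem the general result is Theorem 2 of Roberts and Rosenthal (1998). Its bound is exponential in the convergence time of the Gibbs sampler, and its authors considered it crude.

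We show that the exponential loss really occurs, and that it occurs for a smooth log-concave posterior in three dimensions. For one logistic regression on $[0,W]^3$, the Gibbs sampler mixes in $O(\log^2W)$ steps. If each draw of the first coefficient is accepted only with probability $a\in(\frac12,1)$, the mixing time becomes
$$W^{\log_2(1/a)+o(1)} .$$
A small change in one covariate reduces the Gibbs time to $O(\log W)$ and leaves the hybrid time at least a power of $W$. The slowdown is a burn-in effect, but it affects a fixed proportion of the starting points drawn from the prior.

The closest earlier work is that of Ding and Peres (2013) and Hermon and Peres (2018). They constructed graphs on which bounded changes of the edge weights alter the mixing time by an unbounded factor. Roberts and Rosenthal (2015) and He et al. (2016) gave models in which the choice of scan matters greatly. We know of no earlier exponential separation of this kind for log-concave targets.

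## 2. Preliminaries.

Let $\pi$ be a distribution on a product of $k$ spaces, and let $Q_i$ redraw the $i^{\rm th}$ coordinate from its full conditional. A *block* $P_i$ is a Markov kernel which changes only that coordinate and preserves each of its full conditionals. The random-scan Gibbs and hybrid samplers are
$$P_G=\frac1k(Q_1+\ldots+Q_k),\qquad P_{RS}=\frac1k(P_1+\ldots+P_k).$$
We write $t_{\rm mix}(P)$ for the least $n$ with $\sup_x\|P^n(x,\cdot)-\pi\|_{\rm var}\le\frac14$.

**Definition.** A chain $P$ is $(N,\epsilon')$-*strongly uniformly ergodic* if $P^N(x,\cdot)\ge\epsilon'\pi(\cdot)$ for all $x$. A block $P_i$ is $\epsilon$-*accurate* if $P_i(x,\cdot)\ge\epsilon\,Q_i(x,\cdot)$ for all $x$.

The first notion is from Roberts and Rosenthal (1998), and the second is the most favourable case of their hypothesis on the blocks. If $P_G$ is $(N,\epsilon')$-strongly uniformly ergodic and all blocks are $\epsilon$-accurate, their Theorem 2 gives $P_{RS}^N(x,\cdot)\ge\epsilon'\epsilon^N\pi(\cdot)$. Hence
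$$t_{\rm mix}(P_{RS})\le N\left\lceil \frac{2}{\epsilon'\,\epsilon^{N}}\right\rceil . \tag{1}$$

We use two standard facts about a chain $P$ with stationary distribution $\pi$.

* If $P^n(x,\cdot)\ge c\,\pi(\cdot\cap B)$ for all $x$, then $t_{\rm mix}(P)\le n\lceil 2/(c\,\pi(B))\rceil$ (Meyn and Tweedie, 1993, Chapter 16). If $P$ is also reversible, then as in Proposition 1 of Roberts and Rosenthal (1998),
$$P^{2n}(x,S)\ge c\int_B\pi(du)P^n(u,S)=c\int_S\pi(du)P^n(u,B)\ge c^2\pi(B)\,\pi(S). \tag{2}$$
* If $P^N(x,\cdot)\ge c\,\pi(\cdot)$ for all $x$, then
$$P^{mN}(x,\cdot)\ge\big(1-(1-c)^m\big)\,\pi(\cdot),\qquad m=1,2,\ldots \tag{3}$$

One might hope to improve (1) by assuming that the target and blocks are of a familiar kind, or by fixing a very simple target. Sections 3 and 4 treat these two possibilities in turn.

## 3. A log-concave target in three dimensions.

Fix $0<\alpha<1<A$ and $K>1/(1-\alpha)$. For $\omega=(x,y,z)$, put
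$$U_0(\omega)=x+y+z+K(2y-x-z)_++K(Ax+\alpha z-2y)_+ .$$
For $W\ge2$, let $\pi=\pi_W$ have density proportional to $e^{-U}$ on $[0,W]^3$, where $|U-U_0|\le b$ for a constant $b$. The main example is
$$U(\omega)=\sum_{j=1}^5\log\big(1+e^{v_j\cdot\omega}\big), \tag{4}$$
where $v_1,v_2,v_3$ are the coordinate vectors, $v_4=K(-1,2,-1)$ and $v_5=K(A,-2,\alpha)$. This is a logistic regression posterior under the uniform prior. The function (4) is analytic and strictly convex, has bounded Hessian, and is within $5\log2$ of $U_0$ on the cube.

The letters $c,C$ denote positive constants whose values may change. They never depend on $W$ or on the starting point.

Let $[u]$ be the point of $[0,W]$ nearest to $u$. Along the three coordinate directions, $U_0$ is minimised over $[0,W]$ at
$$m_1=\Big[\min\Big(2y-z,\frac{2y-\alpha z}{A}\Big)\Big],\qquad m_2=\tfrac12\min(x+z,\,Ax+\alpha z),\qquad m_3=[2y-x]. \tag{5}$$
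Indeed, the possible slopes are

* $1-K$, $1$, $1+(A-1)K$ and $1+AK$ in $x$;
* $1-2K$, $1$ and $1+2K$ in $y$;
* $1-K$, $1-(1-\alpha)K$, $1$ and $1+\alpha K$ in $z$.

None of them is zero, so the $i^{\rm th}$ conditional density satisfies
$$c\,e^{-C|u-m_i|}\le\pi(u\mid\omega_{-i})\le C\,e^{-c|u-m_i|},\qquad 0\le u\le W. \tag{6}$$

Convergence will be governed by the *slack*
$$\sigma=(x+z)-(Ax+\alpha z)=(1-\alpha)z-(A-1)x .$$
When $\sigma>0$, it is the length of the range of $2y$ on which both penalties in $U_0$ vanish, and it sets the size of the sampler's moves. After $y$ is updated, the coordinates $x$ and $z$ compete to use the slack. If $x$ moves first, the slack is multiplied by about $A$. If $z$ moves first, it is multiplied by about $\alpha$. The outcome of many such contests is very sensitive to the odds.

We consider random scans $p_1Q_1+p_2Q_2+p_3Q_3$ with positive probabilities $p_i$. We also allow the deterministic scans $Q_2Q_1Q_3$ and $Q_2Q_3Q_1$, for which we set $(p_1,p_3)=(1,0)$ and $(0,1)$ respectively. Define
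$$\psi_a(\theta)=a\,p_1(A^\theta-1)+p_3(\alpha^\theta-1),\qquad \psi=\psi_1 .$$

**Theorem 1.** *Let $P$ be one of these Gibbs samplers for $\pi_W$. Then $t_{\rm mix}(P)\le Cg(W)$, where*

*(a) $g(r)=\log(3+r)$, if $\psi'(0)>0$;*

*(b) $g(r)=\log^2(3+r)$, if $\psi'(0)=0$;*

*(c) $g(r)=(1+r)^\theta$, if $0<\theta<1$ and $\psi(\theta)>0$.*

*In each case a random scan is also $(\lceil Cg(W)\rceil,\frac12)$-strongly uniformly ergodic.*

For the lower bound we allow a more general first block.

**Definition.** The block $P_1$ *jumps with probability at most $a$* if
$$P_1(\omega,\cdot)=a(\omega)J(\omega,\cdot)+(1-a(\omega))S(\omega,\cdot),\qquad 0\le a(\omega)\le a\le1,$$
where the new value $x'$ satisfies $\mathbf E|x'-m_1|\le b$ under $J$, and $\mathbf E|x'-x|\le b$ under $S$.

We enlarge $b$ when necessary. By (6), $Q_1$ satisfies the definition with $a=1$.

**Theorem 2.** *In one of the scans above, replace $Q_1$ by a block which jumps with probability at most $a$, and call the resulting chain $P$. Suppose that $0<\theta\le1$ and $\psi_a(\theta)=-\gamma<0$. Then*
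$$t_{\rm mix}(P)\ge c\,\gamma\,W^\theta,$$
*where $c$ does not depend on $a$ or $\theta$. Moreover, for large $W$, the distance to $\pi_W$ is at least $\frac12$ at all times $n\le c\gamma W^\theta$, for a set of starting points of volume at least $c'W^3$. Here $c'>0$ may depend on $a$ and $\theta$.*

Before giving the proofs we draw some consequences. For $0<\epsilon<1$, consider the following two reversible blocks.

**(B1)** $P_1=\epsilon Q_1+(1-\epsilon)S$, where $S$ is either the identity or a random-walk Metropolis step with a fixed symmetric increment law of finite mean. This block is $\epsilon$-accurate and jumps with probability at most $\epsilon$.

**(B2)** $P_1$ is the independence Metropolis sampler with proposal density $h(u)\pi(u\mid y,z)/Z$, where $h(u)=1/\epsilon$ for $|u-m_1|\le1$ and $h(u)=1$ otherwise.

In (B2) every acceptance probability is at least $\epsilon$. Accepted moves have density $\min(h(x),h(u))\,\pi(u\mid y,z)/Z$, and $Z\le1/\epsilon$, so the block is $\epsilon$-accurate. If $|x-m_1|>1$, it makes an exact draw with probability $1/Z$ and otherwise stays put. If $|x-m_1|\le1$, its mean displacement is bounded and we may take $a(\omega)=0$. By (6), $Z\ge1+c(1/\epsilon-1)$, so (B2) also jumps with probability at most some $a<1$.

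**Corollary 3.** *Take the logistic regression (4) with $A=2$ and $K=3$. Let $P_2=Q_2$ and $P_3=Q_3$.*

*(a) For every $\epsilon\in(0,1)$ there is $\alpha\in(\frac12,\frac35]$ such that $P_G$ is $(N,\frac12)$-strongly uniformly ergodic with $N=\lceil C\log W\rceil$, while for the $\epsilon$-accurate blocks (B1) and (B2),*
$$t_{\rm mix}(P_{RS})\ge c\,e^{cN}.$$

*(b) If $\alpha=\frac12$, then $t_{\rm mix}(P_G)\le C\log^2W$. With $P_1=aQ_1+(1-a)I$, we have $t_{\rm mix}(P_{RS})=W^{\log_2(1/a)+o(1)}$ for $\frac12<a<1$, and $t_{\rm mix}(P_{RS})\ge cW$ for $0<a<\frac12$.*

**Proof.** (a) The constants in (6) are uniform over $\alpha\in[\frac12,\frac35]$, so one bound $a<1$ on the jump probability serves for this whole range. Choose $\alpha$ in it with $\frac12<\alpha<2^{-a}$. Then $\psi'(0)>0>\psi_a'(0)$. Apply Theorem 1(a), and Theorem 2 with a small $\theta$.

(b) Here $\psi_a(\theta)=\frac13(2^\theta-1)(a-2^{-\theta})$. Thus $\psi'(0)=0$, and for $a<1$ the function $\psi_a$ changes sign at $\log_2(1/a)$. Theorem 1(b) gives the bound for $P_G$, and Theorem 2 gives the lower bounds. Finally, $P_{RS}$ is a lazy version of the Gibbs sampler with scan probabilities proportional to $(a,1,1)$, to which Theorem 1(c) applies for every $\theta\in(\log_2(1/a),1)$. The laziness costs only a constant factor. ∎

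**Corollary 4.** *Let $k\ge3$, and let $p\ne p'$ be positive probability vectors of length $k$. There are log-concave targets on $\mathbf R^k$, indexed by $W$, for which $t_{\rm mix}(\sum p_iQ_i)\le C\log W$ and $t_{\rm mix}(\sum p'_iQ_i)\ge cW^c$. Also, for every target (4),*
$$t_{\rm mix}(Q_2Q_1Q_3)\le C\log W,\qquad t_{\rm mix}(Q_2Q_3Q_1)\ge cW .$$

**Proof.** Relabel so that $p_1/p_3>p_1'/p_3'$. Take $A=2$, take $\log_2(1/\alpha)$ strictly between these two ratios, and take $K>1/(1-\alpha)$. Append $k-3$ independent uniform coordinates to (4). The first three coordinates follow a lazy random-scan Gibbs sampler, with $\psi'(0)>0$ under $p$ and $\psi'(0)<0$ under $p'$. Now apply Theorems 1 and 2. For the two deterministic scans, $\psi(\theta)$ equals $A^\theta-1$ and $\alpha^\theta-1$ respectively. ∎

A common precaution is to repeat each block $m$ times whenever it is selected. We can now say how large $m$ must be.

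**Corollary 5.** *Let $P^{(m)}=\frac1k\sum_iP_i^m$. For any target, if $P_G$ is $(N,\frac12)$-strongly uniformly ergodic and the blocks are $\epsilon$-accurate, then $t_{\rm mix}(P^{(m)})\le5N$ whenever $m\ge\epsilon^{-1}\log(2N)$.*

*Conversely, for arbitrarily large $N$ there are log-concave targets on $\mathbf R^3$ and blocks satisfying these hypotheses with $\epsilon=\frac12$, such that for every $\zeta\in(0,\frac12)$,*
$$t_{\rm mix}(P^{(m)})\ge cN^{-1}\exp(cN^{\zeta})\qquad\text{whenever } 1\le m\le(\tfrac12-\zeta)\log_2N .$$

**Proof.** By (3), applied to the conditionals, $P_i^m$ is $(1-\frac1{2N})$-accurate. Since $(1-\frac1{2N})^N\ge\frac12$, the chain $P^{(m)}$ is $(N,\frac14)$-strongly uniformly ergodic. This gives the first claim.

For the converse use Corollary 3(b), with $P_1=\frac12(Q_1+I)$ and $N=\lceil C\log^2W\rceil$. Then $P_1^m$ jumps with probability at most $1-\delta$, where $\delta=2^{-m}$. Since $\psi_{1-\delta}(\delta)\le-c\delta^2$, Theorem 2 gives
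$$t_{\rm mix}(P^{(m)})\ge c\,\delta^2W^\delta\ge c\,\delta^2\exp(c\,\delta\sqrt N). \qquad ∎$$

To prove the two theorems, we compare the sampler with coordinate descent on $U_0$, in the spirit of the fluid limits of Fort et al. (2008). It is classical that coordinate descent can stall at a corner of a convex function (see Tseng, 2001). Near the corner, the slack behaves like a random recursion of the kind studied by Kesten (1973). No results from these papers are needed.

Divide the updates into *cycles*. A cycle is an update of $y$, together with all updates of $x$ and $z$ before the next update of $y$. The index sequences of the cycles are i.i.d. with finite mean length. For a deterministic scan, a cycle is one sweep.

The *ideal* version of a cycle starts from the same $(x,z)$, omits the steps made with $S$, and replaces every other update of coordinate $i$ by a move to $m_i$. Write $x^*,z^*,\sigma^*$ for its final values. The cycle has *type* 1 or 3 if the first ideal update after $y$ is of $x$ or $z$ respectively, and type 0 if there is none. Put $M=A,\alpha,1$ in these three cases.

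Let $\xi_0,\ldots,\xi_\ell$ be the noises in the actual cycle. Here the noise of an update is the new coordinate minus $m_i$, or, for a step of $S$, the displacement. By (5), $m_1$ and $m_3$ are 1-Lipschitz in $z$ and $x$ respectively, and 2-Lipschitz in $y$. So throughout the cycle the actual and ideal values of $x$, and of $z$, differ by at most
$$e=2\ell\,|\xi_0|+|\xi_1|+\ldots+|\xi_\ell|,\qquad\text{and}\qquad \mathbf E[e\mid\text{earlier cycles}]\le C. \tag{7}$$
The actual and ideal slacks differ by at most $Ae$.

**Lemma 6.** *Along an ideal cycle $x$ never increases, and $x^*+z^*\le x+z$. Furthermore:*

*(i) If $\sigma\ge0$, then $x^*=(x-\sigma)_+$ for type 1, and $x^*=x$ otherwise. Also $0\le\sigma^*\le M\sigma$, with $\sigma^*=M\sigma$ unless the type is 1 and $\sigma>x$.*

*(ii) If $\sigma<0$, then $x$ and $z$ are unchanged unless the ideal cycle updates $x$. If it does, then $\sigma/A\le\sigma^*\le0$ and $x-x^*\le|\sigma|/(A-1)$.*

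*(iii) If the cycle updates $z$, then $z^*\le Ax+\alpha z$.*

**Proof.** Throughout the ideal cycle, $2y$ equals $Y=\min(x+z,Ax+\alpha z)$. Since $m_3\le Y$, (iii) follows.

Suppose $\sigma\ge0$, so that $Y=x+z-\sigma=Ax+\alpha z$. By (5), a first update of $z$ leads to $(x,z-\sigma)$. This point has slack $\alpha\sigma$, and further updates fix it. A first update of $x$ leads to $((x-\sigma)_+,z)$. If $\sigma\le x$, this point has slack $A\sigma$, and further updates fix it. If $\sigma>x$, the first coordinate stays at 0 and the third can only fall from $z$ to $Y$. In that case $0\le\sigma^*\le(1-\alpha)z=\sigma+(A-1)x\le A\sigma$.

Suppose $\sigma<0$, so that $Y=x+z$. At the current point $(x',z')$ put $s=x'+z'-Y$ and $t=Y-Ax'-\alpha z'$. The current slack is $s+t$, and initially $(s,t)=(0,\sigma)$. When $s,t\le0$:

* an update of $x'$ lowers it by $|t|/A$, and gives the pair $(s+t/A,0)$;
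* an update of $z'$ raises it by at most $|s|$.

Both keep $s,t\le0$, and neither lowers the slack. Updates of $z'$ do nothing until $x'$ is first updated, and at that moment the slack becomes $\sigma/A$. Finally, $(A-1)(x-x^*)\le\sigma^*-\sigma\le|\sigma|$, and $s\le0$ gives $x^*+z^*\le x+z$. ∎

**Proof of Theorem 2.** We first check that, given the earlier cycles,
$$\mathbf E\,M^\theta\le1-\gamma . \tag{8}$$
For a random scan, let $T\ge1$ be the number of steps after the update of $y$ which are needed to determine the type. Each such step is a jump of $x$ with conditional probability at most $ap_1$, and an update of $z$ with conditional probability $p_3$. So type 1 has probability at most $ap_1\mathbf ET$, and type 3 has probability $p_3\mathbf ET$. Hence $\mathbf EM^\theta-1\le\psi_a(\theta)\mathbf ET\le-\gamma$. For a deterministic scan, $\psi_a(\theta)<0$ forces the order $y,z,x$. Then $M=\alpha$ and (8) is an equality.

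Put $d=x-x^*$. We claim that with $\Lambda=C/\gamma$,
$$\mathbf E\big[d^\theta+\Lambda|\sigma^*|^\theta\big]\le\Lambda|\sigma|^\theta . \tag{9}$$
For $\sigma\ge0$ this follows from (8) and Lemma 6(i), since $d\le\sigma$. For $\sigma<0$, by Lemma 6(ii) it is enough that $\Lambda(1-A^{-\theta})\ge(A-1)^{-\theta}$. This holds with $C$ independent of $a$ and $\theta$, because $1-A^{-\theta}\ge\theta(1-1/A)$ and $\gamma\le\theta\log(1/\alpha)$.

Start at $(x_0,y_0,z_0)$, and let $D=|\sigma_0|+|y_0-m_2|$. For a random scan, regard the steps before the first update of $y$ as a cycle with $\xi_0=y_0-m_2$. Its error satisfies $\mathbf Ee^\theta\le C(1+D^\theta)$, and every other cycle has $\mathbf Ee^\theta\le C$.

Index the cycles by $j$. We have $|\sigma_{j+1}|^\theta\le|\sigma_j^*|^\theta+(Ae_j)^\theta$. Summing (9) therefore gives, for $n\ge1$,
$$\sum_{j=0}^n\mathbf E\big[d_j^\theta+e_j^\theta\big]\le\frac C\gamma\,(n+D^\theta).$$
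During the first $n$ steps, $x$ falls by at most $\sum_{j\le n}(d_j+e_j)$. By subadditivity of $u\mapsto u^\theta$ and Markov's inequality,
$$\mathbf P\big(x\le x_0/2\text{ at time }n\big)\le\frac{C\,(n+D^\theta)}{\gamma\,x_0^\theta}. \tag{10}$$

Let $c_0=\frac12\min\{1,(1-\alpha)/(A-1)\}$. The interior of the cube contains points with $D=0$ and $x_0>c_0W$. For fixed $\eta>0$, the set $\{x_0>c_0W,\ D<\eta W\}$ is a dilation by $W$ of a fixed set of positive volume. On this set, (10) is at most $\frac14$ when $\eta$ is small and $n\le c\gamma W^\theta$.

On the other hand, $U_0\ge x+y+z$ implies that the family $\{\pi_W\}$ is tight. So $\pi_W(x\le c_0W/2)\ge\frac34$ for large $W$, and the distance to stationarity is at least $\frac12$. For bounded $W$, use $t_{\rm mix}\ge1$. ∎

**Proof of Theorem 1.** In all three cases $g$ is increasing and concave, $g\ge1$, $g(r)/r\to0$, and $\log(1+r)\le Cg(r)$. A cycle has type 1 with probability $p_1>0$, has type 3 with probability $p_3$, and contains an update of $z$ with positive probability.

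Let $x_j,z_j,\sigma_j$ be the values at the start of cycle $j$, and put $r_j=x_j+z_j$. By Lemma 6,
$$x_{j+1}\le x_j+e_j,\qquad r_{j+1}\le r_j+2e_j . \tag{11}$$
Suppose that $r_0=R$ is large. We construct a stopping time $\tau$ with
$$\mathbf E\tau\le Cg(R),\qquad \mathbf E\,r_\tau\le Cg(R). \tag{12}$$

*Step 1: making $x$ small.* Call cycle $j$ *final* if it has type 1 and $\sigma_j\ge\min(x_j,R)$. Let $\tau_1$ be the first $j$ such that $x_j\le L_1$ or cycle $j-1$ was final. The constant $L_1$ is chosen below. By Lemma 6(i) and (11),
$$x_{\tau_1}\le L_1+\sum_{j<\tau_1}e_j . \tag{13}$$
For $j\le\tau_1$ put $\hat\sigma_j=\sigma_j$, except that $\hat\sigma_j=A\sigma_{j-1}$ if cycle $j-1$ was final. If $j<\tau_1$ and $\sigma_j\ge0$, Lemma 6(i) then gives $\hat\sigma_{j+1}\ge M_j\sigma_j-Ae_j$.

For a large $L$ and a small $\eta\in(0,1]$, define the nondecreasing function
$$G(\sigma)=\big(g(\sigma_+)-g(L)\big)_+-\eta\log(1+\sigma_-).$$
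We show that before $\tau_1$, the conditional mean increment of $G(\hat\sigma_j)$ is at least a positive constant. Write $\sigma=\sigma_j$.

First let $\sigma>L$. For $u>0$ and $w\ge0$, concavity gives
$$G(u-w)\ge g(u)-g(L)-\frac wu\big(g(u)+\log(1+u)\big).$$
So the mean increment is at least $\mathbf E\,g(M\sigma)-g(\sigma)-Cg(\sigma)/\sigma$. As $\sigma\to\infty$, the difference $\mathbf E\,g(M\sigma)-g(\sigma)$ equals
$$\psi'(0)+o(1),\qquad \mathbf E\log^2M+o(1),\qquad (\psi(\theta)+o(1))\,\sigma^\theta$$
in cases (a), (b) and (c) respectively. The claim follows for large $L$, whatever the value of $\eta$.

Next let $\sigma<-L$. Lemma 6(ii) gives $\mathbf E(\hat\sigma_{j+1})_-\le(1-c)|\sigma|+C$. By Jensen's inequality the mean increment is at least $c\eta$, again for large $L$. We now fix $L$, and assume $R>L$.

Finally let $|\sigma|\le L$. Choose $L_1\ge L+3$ with $(A-1)(L_1-1)\ge3L+1$. Since $x_j>L_1$, the cycle is not final. Consider the event that

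* the cycle updates $y$, then $x$, and then $z$ at most once, and nothing else;
* the noises in $y$ and $z$ are at most 1 in absolute value;
* the new $x$ lies in $[x_j-L_1,\,x_j-L_1+1]$.

When $x$ is drawn we have $|m_1-x_j|\le L+2$, so by (6) this event has probability at least $c$. On it, (5) gives $z_{j+1}\ge z_j-1$, and hence $\sigma_{j+1}\ge2L$. Since $G(\sigma)\le0$, the mean increment is at least
$$c\,\big(g(2L)-g(L)\big)-\eta\log(1+L+C).$$
This is positive for small $\eta$.

Put $T=\mathbf E(\tau_1\wedge n)$. By (11), $\hat\sigma_j\le A(R+2\sum_{i<j}e_i)$, and also $|\sigma_0|\le AR$. Optional stopping, (7) and Jensen's inequality give
$$cT\le g(AR+CT)+\log(1+AR).$$
Since $g$ is subadditive and $g(r)/r\to0$, we get $T\le Cg(R)$. Letting $n\to\infty$ gives $\mathbf E\tau_1\le Cg(R)$.

*Step 2: making $z$ small.* Let $\tau$ be the first $j\ge\tau_1$ with $z_j\le L_2(1+x_j)$, where $L_2$ is large. For $\tau_1\le j<\tau$ we have $Ax_j+\alpha z_j\le\frac12(1+\alpha)z_j$. By Lemma 6(iii), the conditional mean of $z_{j+1}$ is then at most $(1-c)z_j+C$. So $\log(1+z_j)$ has conditional mean increment at most $-c$, and
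$$\mathbf E(\tau-\tau_1)\le C\,\mathbf E\log(1+z_{\tau_1})\le C\log(1+R+C\,\mathbf E\tau_1)\le Cg(R).$$
By (11) and (13), $\mathbf E\,x_\tau\le L_1+C\,\mathbf E\tau$. As $z_\tau\le L_2(1+x_\tau)$, this proves (12).

*Step 3: minorisation.* By (12) and Jensen's inequality, there is a constant $R_0$ such that
$$\mathbf E\,g(r_\tau)\le g(Cg(R))\le\tfrac12g(R)\qquad\text{for }R>R_0 .$$
Repeat Steps 1 and 2 until $r\le R_0$. The expected total number of cycles is at most $C\sum_{i\ge0}2^{-i}g(2W)$. Write $B_R=\{x+z\le R\}$. By Wald's identity and Markov's inequality, from any starting point the chain enters $B_{R_0}$ within $n_0=\lceil Cg(W)\rceil$ steps with probability at least $\frac12$.

Let $B=[0,1]^3$, so that $\pi(B)\ge c$. Updating $y,x,z$ in turn and using (5) and (6), we obtain
$$P^3(\omega,\cdot)\ge c_R\,\pi(\cdot\cap B),\qquad \omega\in B_R , \tag{14}$$
with $c_R>0$ independent of $W$. By tightness, choose $R_1$ such that $\pi(B_{R_1}^c)\le\frac12\pi(B)$ for all $W$. Stationarity then gives
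$$\int_B\pi(d\omega)P^m(\omega,B_{R_1})\ge\tfrac12\pi(B)\qquad\text{for every }m\ge0 .$$
Applying (14) at the entrance time of $B_{R_0}$, we get $P^{n_0+3}(\omega,B_{R_1})\ge c$ for all $\omega$. A second application gives $P^{n_0+6}(\omega,\cdot)\ge c\,\pi(\cdot\cap B)$ for all $\omega$, which bounds the mixing time. A random scan is reversible, so (2) and (3) give its strong uniform ergodicity. ∎

Roberts and Rosenthal (1998) used a curvature condition on the contours of $\pi$ to prove geometric ergodicity. The shape of the contours matters here too: the corners of $U_0$ are essential to the slowdown.

**Proposition 7.** *Let $V$ be convex and positively homogeneous on $\mathbf R^k$, and both positive and differentiable at every non-zero point of $[0,\infty)^k$. Let $\pi$ have density proportional to $e^{-U}$ on $[0,W]^k$, where $|U-V|\le b$ and $W\ge2$. Suppose that the blocks are $\epsilon$-accurate, and that $\int(V(\omega')-V(\omega))_+P_i(\omega,d\omega')\le b$ for all $i$ and $\omega$. Then $t_{\rm mix}(P_{RS})\le C\log W$, where $C$ depends only on $V$, $b$ and $\epsilon$.*

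**Proof.** At a non-zero point of the orthant, Euler's identity gives $\sum_i\omega_i\partial_iV=V>0$. So $V$ can be lowered by moving one coordinate towards zero. By compactness and homogeneity, it can always be lowered in this way to at most $(1-c)V(\omega)$.

If $v$ is convex on an interval and has minimiser $m$, then $v(u)-v(m)\le v'(u)(u-m)$. Integration by parts shows that the right side has mean at most 1 under the density proportional to $e^{-v}$. Hence $Q_iV$ exceeds the minimum of $V$ along the $i^{\rm th}$ coordinate segment by at most $e^{2b}$.

The hypotheses give $P_iV\le V+b-\epsilon(V-Q_iV)_+$. Therefore $P_{RS}V\le(1-c)V+C$. After $\lceil C\log W\rceil$ steps the chain lies in a fixed bounded set with probability at least $\frac12$. From there, one exact draw of each coordinate gives a fixed minorisation by $\pi(\cdot\cap[0,1]^k)$. ∎

## 4. Slow hybrid samplers for every bounded target.

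Now let $\pi$ have a density on $[0,1]^k$ which is bounded above and away from zero, with $k\ge2$. Then $P_G$ is $(k,\epsilon')$-strongly uniformly ergodic for some $\epsilon'>0$. So (1) gives $t_{\rm mix}(P_{RS})\le C_\pi\,\epsilon^{-k}$ for all $\epsilon$-accurate blocks. We show that this power of $\epsilon$ is correct for every such target.

**Theorem 8.** *For every such $\pi$ and every $\epsilon\in(0,1)$, there are reversible $\epsilon$-accurate blocks with*
$$t_{\rm mix}(P_{RS})\ \ge\ \max\Big\{c_k\,\epsilon^{-k},\ \tfrac18\,e^{c(1-\epsilon)^2k}\Big\},$$
*where $c_k>0$ depends only on $k$, and $c>0$ is absolute. The bound is witnessed by a set of starting points of positive measure.*

For the uniform target the Gibbs sampler mixes in $O(k\log k)$ steps. So the slowdown can be exponential in the dimension even when the coordinates are independent and $\epsilon=0.99$.

The blocks use the copy-and-erase device of reversible computation (Bennett, 1973). A coordinate with predictable digits can store copies of digits of the other coordinates, which then become predictable in their turn.

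**Proof.** Fix a horizon $n\ge1$ and put $\eta=1/(8n)$. Let $\Gamma$ be the ratio of the supremum of the density to its infimum. Choose integers $L_n,L_{n-1},\ldots,L_0$, in that order, so large that
$$\Gamma k^2\sum_{\ell=0}^n2^{-L_\ell}\le\frac14,\qquad \Gamma^2k\sum_{\ell=0}^{n-1}2^{kL_{\ell+1}-L_\ell}\le\eta . \tag{15}$$

Reserve disjoint sets of binary digit positions, one of size $L_\ell$ for each pair $(\ell,j)$ with $0\le\ell\le n$ and $1\le j\le k$. Let $D^\ell_{ij}$ be the string of digits of $x_i$ in the positions reserved for $(\ell,j)$. For $i\ne j$, say that $\{i,j\}$ is *matched at level $\ell$* if $D^\ell_{ij}=D^\ell_{ji}$. Say that $\{i,i\}$ is matched at level $\ell$ if $D^\ell_{ii}$ consists of zeros.

Let $H_{\ell,i}$ be the set where some pair containing $i$ is matched at level $\ell$, and let $F_{\ell,i}$ be the set where all $k$ such pairs are. Every conditional density lies between $1/\Gamma$ and $\Gamma$, so
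$$Q_i(x,H_{\ell,i})\le\Gamma k\,2^{-L_\ell},\qquad Q_i(x,F_{\ell,i})\ge\Gamma^{-1}2^{-kL_\ell}. \tag{16}$$
In particular, the set $H=\bigcup_{\ell,i}H_{\ell,i}$ has $\pi(H)\le\frac14$.

Let $E_{\ell,i}=H_{\ell,i}\setminus\bigcup_{\ell'<\ell}H_{\ell',i}$. For $x,x'$ which agree outside coordinate $i$, put
$$f_i(x,x')=\sum_{\ell=0}^{n-1}\frac{\mathbf 1_{E_{\ell,i}}(x)\,\mathbf 1_{F_{\ell+1,i}}(x')}{Q_i(x,F_{\ell+1,i})}.$$
Then $\int f_i(x,x')Q_i(x,dx')\le1$. By (15) and (16), $\int f_i(x',x)Q_i(x,dx')\le\eta$. We may therefore define a Markov kernel $R_i$ by
$$(1-\eta)\big(f_i(x,x')+f_i(x',x)\big)\,Q_i(x,dx'),$$
with the remaining mass placed at $x$. It is reversible, by symmetry. From a point of $E_{\ell,i}$ with $\ell<n$, it moves into $F_{\ell+1,i}$ with probability at least $1-\eta$. We call any other outcome from such a point a *failure*.

Set $P_i=\epsilon Q_i+(1-\epsilon)R_i$, and run the chain using independent coins to choose between $Q_i$ (an *exact* step) and $R_i$. Start at any point whose level 0 digits are all zero. The probability of a failure in the first $n$ steps is at most $\frac18$.

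Divide time into consecutive non-empty *epochs*, numbered from 1. Call coordinate $i$ *clean* for epoch $m$ if it is selected in epoch $m$ and has no exact step in epochs $m-1,m,m+1$. Suppose that there is no failure up to time $n$, and that each epoch $m\le n$ has a clean coordinate $i_m$. Put $i_0=i_1$.

We claim the following for $0\le m<n$, considering only times $t\le n$. From the first update of $i_m$ in epoch $m$ (from time 0 if $m=0$) until the end of epoch $m+1$, the pair $\{i_m,i_{m+1}\}$ is matched at some level at most $t$.

Once established, such a match persists through this period. Updates of other coordinates do not affect it. An update of $i_m$ or $i_{m+1}$ uses the kernel $R_i$ and does not fail. It therefore matches *every* pair containing that coordinate, at a level at most one higher than before. In particular, the first update of $i_{m+1}$ in epoch $m+1$ establishes the match for the next pair. The match for $m=0$ holds at time 0, so the claim follows by induction.

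On this event the chain remains in $H$ up to time $n$. Let $\beta$ bound the probability that a given epoch has no clean coordinate. If $n\beta\le\frac18$, the distance to $\pi$ at every time up to $n$ is at least $1-\frac18-\frac18-\frac14=\frac12$. Taking $n=\lfloor1/(8\beta)\rfloor$ gives $t_{\rm mix}\ge1/(8\beta)$, a bound which is trivial if this $n$ is zero. It remains to bound $\beta$, for two choices of epochs.

First, let each epoch end as soon as all $k$ coordinates have been selected in it. If no coordinate is clean, then the epoch and its neighbours contain at least $k$ exact steps. Their total length $T$ is independent of the coins, and its moments are bounded in terms of $k$ alone. So we may take $\beta=C_k\epsilon^k$, where $C_k$ bounds $\mathbf E\binom Tk$.

Second, let each epoch have length $k$, and let $Z$ be the number of clean coordinates for a given epoch. A coordinate is clean if it is selected exactly once in that epoch, is not selected in the neighbouring epochs, and its one step is not exact. Hence
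$$\mathbf EZ\ge k(1-\epsilon)(1-1/k)^{3k-1}\ge k(1-\epsilon)/64 .$$
Now $Z$ is a function of at most $3k$ independent pairs (index, coin), and changing one pair changes $Z$ by at most 2. The bounded differences inequality (McDiarmid, 1989) gives
$$\mathbf P(Z=0)\le\exp\big(-2(\mathbf EZ)^2/(12k)\big)\le e^{-c(1-\epsilon)^2k}.$$
Using the better of the two choices completes the proof. ∎

**Remark.** The blocks in Theorem 8 are artificial and use a very large number of digits. They show that accuracy of the blocks, by itself, cannot give a better power of $\epsilon$ than (1) for any of these targets. Corollary 3 shows that growth exponential in $N$ persists for simple blocks and a smooth log-concave target. We have not determined the best constant in that exponent.

## REFERENCES

F. Ascolani, H. Lavenant and G. Zanella (2024), Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

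F. Ascolani, G.O. Roberts and G. Zanella (2024), Scalability of Metropolis-within-Gibbs schemes for high-dimensional Bayesian models. arXiv:2403.09416.

C.H. Bennett (1973), Logical reversibility of computation. IBM J. Res. Develop. **17**, 525-532.

J. Ding and Y. Peres (2013), Sensitivity of mixing times. Electronic Communications in Probability **18**.

G. Fort, S. Meyn, E. Moulines and P. Priouret (2008), The ODE method for stability of skip-free Markov chains with applications to MCMC. Ann. Appl. Prob. **18**, 664-707.

B. He, C. De Sa, I. Mitliagkas and C. Ré (2016), Scan order in Gibbs sampling: models in which it matters and bounds on how much. Advances in Neural Information Processing Systems **29**.

J. Hermon and Y. Peres (2018), On sensitivity of mixing times and cutoff. Electronic Journal of Probability **23**.

H. Kesten (1973), Random difference equations and renewal theory for products of random matrices. Acta Math. **131**, 207-248.

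Y. Kwon, G. Jones and Q. Qin (2026), Solidarity of spectral gaps for component-wise Markov chains. arXiv:2604.23229.

C. McDiarmid (1989), On the method of bounded differences. In Surveys in Combinatorics 1989, Cambridge University Press, 148-188.

S.P. Meyn and R.L. Tweedie (1993), Markov chains and stochastic stability. Springer-Verlag, London.

Q. Qin, N. Ju and G. Wang (2025), Spectral gap bounds for reversible hybrid Gibbs chains. arXiv:2312.12782.

G.O. Roberts and J.S. Rosenthal (1997), Geometric ergodicity and hybrid Markov chains. Electronic Communications in Probability **2**, 13-25.

G.O. Roberts and J.S. Rosenthal (1998), Two convergence properties of hybrid samplers. Ann. Appl. Prob. **8**, 397-407.

G.O. Roberts and J.S. Rosenthal (2015), Surprising convergence properties of some simple Gibbs samplers under various scans. International Journal of Statistics and Probability **5**, 51-60.

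C. Secchi and G. Zanella (2025), Spectral gap of Metropolis-within-Gibbs under log-concavity. arXiv:2509.26175.

P. Tseng (2001), Convergence of a block coordinate descent method for nondifferentiable minimization. J. Optim. Theory Appl. **109**, 475-494.
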